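\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\cl}{\operatorname{cl}}

\setlist{itemsep=0.2em, topsep=0.4em}

\title{What Do Decisions Reveal?\\ A Short Proof of the Gans--Holden\\ Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Gans and Holden show that a principal's decisions determine its payoff differences up to one positive scale for each block of actions, and that the value of evidence adds up across blocks. They assume finitely many states and actions, a convex range of beliefs and nondegenerate ties, and their proof uses the nerve theorem and homology. This paper gives a short, self-contained proof of the whole theorem from convexity and connectedness. Its main step slides beliefs toward a point at which one action is uniquely optimal. The proof needs their condition on ties for pairs of actions, but not for triples.

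\bigskip
\noindent\textit{Keywords:} revealed preference, alignment, best-response equivalence, value of information.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

An AI agent that learns to copy a principal's decisions need not learn the principal's payoffs. Two objectives can recommend the same action at every belief and still disagree about which test is worth running. \citet[Theorem~1]{gansholden2026} determine how far they can differ, for a finite decision problem with nondegenerate ties on a convex range of beliefs. The actions fall into overlapping \emph{blocks}, which are joined at actions that the principal cannot avoid as its belief moves from one block's territory to another's. The payoff differences in each block can be multiplied by any positive number without changing a decision, and among the actions that are ever chosen, no other change to these differences is possible.

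The statement involves only finitely many linear functions on a convex set, yet its proof passes through algebraic topology. Is the topology needed? This paper shows that it is not. It is enough to know that a connected set cannot be split into two disjoint nonempty closed parts.

\subsection{An example}\label{sec:example}

The two ideas of the proof can be seen in an instance of the problem of declining to answer in \citet[Section~5]{gansholden2026}. A question has four candidate answers, to which a belief $q$ gives positive probabilities $q_1,\dots,q_4$. Declining, the action $c$, pays zero. The answers $a_1,\dots,a_4$ have expected payoffs
\[
q_1-0.3,\qquad q_2-0.6,\qquad q_3-0.6,\qquad q_4-0.8.
\]
The principal's choice can pass directly between $c$ and any answer, between $a_1$ and $a_2$, and between $a_1$ and $a_3$. It can reach $a_4$ only through $c$. The blocks are $X=\{c,a_1,a_2,a_3\}$ and $Y=\{c,a_4\}$.

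Why must an objective with the same decisions rescale the gains from $a_2$ and from $a_3$ over $c$ by the same number? A tie among three actions forces a common scale on their payoff differences, but $a_2$ and $a_3$ are never optimal together. The belief can, however, travel from near certainty in answer 2 to near certainty in answer 3 without making $c$ optimal. Slide each belief on this route toward the uniform belief, and stop as soon as $c$ is optimal. The answer that ties with $c$ at the stopping point is $a_2$ at the start of the route and $a_3$ at the end, and wherever it changes, three actions tie. Here this uncovers the ties $\{c,a_2,a_1\}$ and $\{c,a_1,a_3\}$, which carry the scale from $a_2$ to $a_3$.

Why can the two blocks be scaled separately? Record each action as a pair, made up of the action at which it enters $X$ and the action at which it enters $Y$. Thus $a_i$ becomes $(a_i,c)$ for $i\leq3$, $a_4$ becomes $(c,a_4)$, and $c$ becomes $(c,c)$. The payoff of an action is the sum of the payoffs of its two entries. Whenever an action is optimal, its first entry is best in $X$ and its second is best in $Y$. It maximizes each term of the sum, so it remains optimal under any positive weights on the terms.

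\subsection{Results}\label{sec:results}

Theorem~\ref{thm:main} is the theorem of Gans and Holden, with all three of its parts. Its hypothesis, Assumption~\ref{ass:ties}, is theirs with the condition on triples of actions removed, and Section~\ref{sec:theorem} shows that this is strictly weaker. The main contribution is the proof, which occupies Appendix~\ref{app:proofs} and uses no result from their paper.

The original proof, the only earlier one that I know, introduces a second definition of a block, by chains of three-way ties. It applies the nerve theorem \citep{borsuk1948} and homology modulo two to write every cycle of switches as a sum of triangles, deduces that these blocks form a tree, and then shows that the two definitions agree. To find the best action in each block, it shows that three-way ties have codimension two, chooses a segment of beliefs that misses them, and follows the segment through the tree (their Lemmas~2, 4 and~7).

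The proof here does without each of these steps. The sliding argument of the example produces the required three-way ties directly from the definition of a block (Lemma~\ref{lem:slide}), so there is no nerve, no homology and no second definition. The best action in a block is found by observing that two convex sets meet (Lemma~\ref{lem:gates}), so no segment has to be put in general position. That three-way ties force a common scale follows from evaluating one identity at one belief (Lemma~\ref{lem:scales}). The rest of the theorem is read from a single formula, equation~\eqref{eq:formula}.

\subsection{Related literature}\label{sec:lit}

The model, the theorem and the plan of passing scales along three-way ties are due to \citet{gansholden2026}, and the lemmas below have counterparts in their paper. Lemma~\ref{lem:paths} corresponds to their Lemmas~4(a) and~7(b), Lemma~\ref{lem:gates}(c) to their Lemma~4(d), Lemma~\ref{lem:scales} to their Lemmas~1 and~3, and \eqref{eq:formula} is a version of their Lemma~5(b) that needs no rooted tree. The union of two convex sets on which a given action is beaten appears in their Claim~S2.5, where it is used after the tree of blocks has been built. Here it is used at the outset.

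The local steps are older. \citet{morrisui2004} describe best-response equivalence by positive weights on pairs of actions. That a triangle admits only one scale is the basis of classical criteria for a polytope to be indecomposable \citep{gale1954,shephard1963,kallay1982}, which \citet{padrolpoullot2025} extend. Regions of optimality form a power diagram \citep{aurenhammer1987}. \citet{frongillokash2021} describe the scoring rules that generate a simple diagram, and \citet[Theorem~2]{vanderjagt2026} pass a single scale along triangles in a tessellation of Euclidean space in general position. \citet{whitmeyer2024} identifies a decision problem from different data, comparisons of experiments.

The other tools are also standard. The facts about blocks of a graph go back to \citet{whitney1932}, and the word \emph{gate} is used as in \citet{dressscharlau1987}. Sliding is radial projection onto the boundary of a convex set, and the normalization that implements it is the one that forms the vertex figure of a polytope \citep[Section~2.1]{ziegler1995}. \citet{finocchiaro2019} note that the regions of a weighted sum of polyhedral convex functions do not depend on the positive weights. What this paper adds is the use of these tools, and of radial projection above all, in place of the topological argument.

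\section{Model}\label{sec:model}

The setting and terms are those of \citet{gansholden2026}. There are finite sets $\Omega$ of states and $A$ of actions. For a payoff function $W:A\times\Omega\to\R$ and a belief $q\in\Delta(\Omega)$, put
\[
W_a(q)=\sum_\omega q(\omega)W(a,\omega),\qquad W^*(q)=\max_{a\in A}W_a(q),
\]
and let $\BR_W(q)$ be the set of actions that attain the maximum. The principal has the payoff function $V$, and the AI has another, its \emph{objective} $S$. ``Optimal'' means optimal for $V$ unless $S$ is named.

\paragraph{The range of beliefs.} The \emph{range} is a nonempty convex set $Q\subseteq\Delta(\Omega)$, open in its affine hull $L$, with closure $\cl Q$. Let $A_Q=\bigcup_{q\in Q}\BR_V(q)$. The objective is \emph{aligned} if $\BR_S(q)\subseteq\BR_V(q)$ for all $q\in\cl Q$. It is \emph{exact} if, for some $\lambda>0$ and $\beta\in\R^\Omega$, it satisfies $S_a(q)=\lambda V_a(q)+\beta\cdot q$ for all $a\in A_Q$ and $q\in\cl Q$.

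\paragraph{Evidence.} At a belief $q$, an \emph{experiment} $E$ yields one of finitely many signals $s$, with probabilities $P(s)>0$ and posteriors $q_s$ that satisfy $\sum_sP(s)q_s=q$. It \emph{keeps beliefs on the range} at $q$ if each $q_s$ is in $\cl Q$. Its value under $W$ is
\[
I_W(E,q)=\sum_sP(s)\,W^*(q_s)-W^*(q).
\]

\section{What alignment determines}\label{sec:main}

\subsection{Margins and blocks}\label{sec:blocks}

Distinct actions $a$ and $b$ form a \emph{margin} if $\BR_V(q)=\{a,b\}$ for some $q\in Q$. The \emph{margin graph} $G$ has vertex set $A_Q$, and its edges are the margins.

\begin{assumption}\label{ass:ties}
(i) Each action of $A_Q$ is optimal throughout a nonempty subset of $Q$ that is open in $L$, and the functions $V_a$, $a\in A_Q$, are distinct on $L$. (ii) Any two distinct actions that are optimal at a common belief in $Q$ form a margin. (iii) $\BR_V(q)\subseteq A_Q$ for all $q\in\cl Q$.
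\end{assumption}

Let $a$ and $b$ be distinct actions of $A_Q$. A third action $c$ \emph{separates} them if $c$ is optimal somewhere in every connected subset of $Q$ in which each of $a$ and $b$ is optimal somewhere. An action that separates some such pair \emph{separates the range}. A \emph{block} is a subset of $A_Q$ with at least two elements that is maximal among the subsets that contain no separated pair. There are $K$ blocks, and the margins contained in a block $X$ are the \emph{margins of $X$}. Confining the principal to $X$ gives the values
\[
V^*_X(q)=\max_{a\in X}V_a(q),\qquad \phi_X(E,q)=\sum_sP(s)\,V^*_X(q_s)-V^*_X(q).
\]

\subsection{The representation}\label{sec:theorem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:ties}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item An objective $S$ is aligned if and only if $\BR_S(q)\subseteq A_Q$ for all $q\in\cl Q$ and each block $X$ has a scale $\lambda_X>0$ with
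\begin{equation}\label{eq:rep}
S_a-S_b=\lambda_X\,(V_a-V_b)\quad\text{on }\cl Q,\qquad\text{for all }a,b\in X.
\end{equation}
An aligned objective determines its scales uniquely and has $\BR_S=\BR_V$ on $\cl Q$. Any positive numbers, one for each block, are the scales of an aligned objective.
\item Let $S$ be aligned, with scales $\lambda_X$, and let $E$ keep beliefs on the range at $q\in Q$. Then each $\phi_X(E,q)$ is nonnegative, and
\[
I_S(E,q)=\sum_X\lambda_X\,\phi_X(E,q),\qquad I_V(E,q)=\sum_X\phi_X(E,q).
\]
\item The following are equivalent: no action separates the range; $K\leq1$; every aligned objective is exact.
\end{enumerate}
\end{theorem}

\noindent Theorem~\ref{thm:main} rests on the two ideas of the example. If $\{a,c\}$ and $\{b,c\}$ are margins of one block, then $c$ does not separate $a$ and $b$, and sliding turns a route from $a$ to $b$ that avoids $c$ into a chain of three-way ties around $c$. This is why a block has only one scale. In the other direction, all paths in $G$ from an action $a$ to a block $X$ enter $X$ at the same action, the \emph{gate} $\pi_X(a)$. Condition~\eqref{eq:rep} then amounts to
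\begin{equation}\label{eq:formula}
S_a(q)=\beta\cdot q+\sum_X\lambda_X\,V_{\pi_X(a)}(q)\qquad\text{for all }a\in A_Q,\ q\in\cl Q,
\end{equation}
for some $\beta\in\R^\Omega$. An optimal action maximizes all the terms of this sum at once. This is why the scales do not affect decisions, and why the value of evidence adds up across blocks.

\paragraph{The condition on ties.} Gans and Holden also assume that any three actions that are optimal at a common belief in $Q$ are the only optimal actions at some belief in $Q$. Assumption~\ref{ass:ties} does not imply this. Take five states, let $Q$ be the beliefs with full support, put $u_i=q(\omega_i)-1/5$, and let two groups of three actions have the expected payoffs
\[
(u_1,\ u_2,\ -u_1-u_2)\qquad\text{and}\qquad(u_3,\ u_4,\ -u_3-u_4).
\]
Near the uniform belief, each group's payoffs can be set, independently of the other's, to $(0,0,0)$ or to any permutation of $(2\varepsilon,-\varepsilon,-\varepsilon)$ or $(\varepsilon,\varepsilon,-2\varepsilon)$. Any one or two actions can thus be made the only optimal ones, and Assumption~\ref{ass:ties} holds. But each group's payoffs sum to zero, so when all three actions of a group are optimal, all six are. The condition on pairs cannot simply be removed as well, as their example of two decisions with additive payoffs shows \citep[Supplemental Appendix~S3]{gansholden2026}.

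\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:ties}, the representation follows from two consequences of convexity. A route that avoids an action can be slid onto the boundary of that action's region, which gives each block a single scale. And two actions that both beat a third at some belief are joined by a route that avoids the third, which leaves the scales of different blocks free. Neither step requires a description of the cycles of the margin graph.

\appendix

\section{Proofs}\label{app:proofs}

Assumption~\ref{ass:ties} is in force throughout.

\paragraph{Notation.} Paths in $G$ repeat no action, and $G-c$ is $G$ with the action $c$ deleted. For each $a\in A_Q$, fix a belief $p_a\in Q$ with $\BR_V(p_a)=\{a\}$. One exists by Assumption~\ref{ass:ties}(i): $a$ is optimal on a nonempty open subset of $Q$, and its ties with the other actions of $A_Q$ lie in finitely many proper affine subspaces of $L$, which cannot cover that set.

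\subsection*{Paths and gates}

\begin{lemma}\label{lem:chain}
Let $(f_x)$ be a finite family of continuous real functions on a connected set $D$, and say that $x$ \emph{leads} at $q$ if $f_x(q)=\max_yf_y(q)$. If each of $a$ and $b$ leads somewhere in $D$, there is a chain of distinct indices $a=x_0,\dots,x_m=b$ in which any two consecutive indices lead at a common point of $D$.
\end{lemma}

\begin{proof}
The set on which $x$ leads is closed in $D$. Take the union of these sets over the indices that such chains reach from $a$, and the union over all other indices. The two unions are closed and disjoint, and they cover $D$. The first is nonempty, so the second is empty, and $b$ is reached.
\end{proof}

\begin{lemma}\label{lem:paths}
Let $a,b\in A_Q$.
\begin{enumerate}[label=(\alph*)]
\item If each of $a$ and $b$ is optimal somewhere in a connected set $D\subseteq Q$, they are joined by a path in $G$ each of whose actions is optimal somewhere in $D$. In particular, $G$ is connected.
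\item If $a$, $b$ and $c$ are distinct, $c$ separates $a$ and $b$ if and only if it lies on every path between them.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} Apply Lemma~\ref{lem:chain} to the functions $V_x$, $x\in A_Q$. By Assumption~\ref{ass:ties}(ii), the chain is a path. Taking $D=Q$ shows that $G$ is connected.

\emph{Part (b).} If $c$ does not separate $a$ and $b$, part (a) gives a path that avoids $c$. Conversely, let the path $a=x_0,\dots,x_m=b$ avoid $c$, and choose $q_i\in Q$ with $\BR_V(q_i)=\{x_{i-1},x_i\}$. The inequality $V_{x_i}>V_c$ holds at $q_i$ and $q_{i+1}$, and hence on the segment between them. So $c$ is nowhere optimal on the broken line through $q_1,\dots,q_m$, and it does not separate $a$ and $b$.
\end{proof}

\begin{lemma}\label{lem:gates}
The blocks have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each margin lies in exactly one block, and any two actions of a block are joined by a path within that block.
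\item For each block $X$ there is a map $\pi_X:A_Q\to X$ that fixes every action of $X$ and has $\pi_X(a)=\pi_X(b)$ for every margin $\{a,b\}$ that is not a margin of $X$.
\item If $q\in\cl Q$ and $v\in\BR_V(q)$, then $V_{\pi_X(v)}(q)=V^*_X(q)$ for every block $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} By Lemma~\ref{lem:paths}(b), a subset of $A_Q$ contains no separated pair if and only if, for every $c$, its actions other than $c$ lie in one component of $G-c$. Let $X$ be a block. Let $Y$ be either a block that shares two actions with $X$, or the set of actions on a path between two distinct actions of $X$. For every $c$, each action of $Y\setminus\{c\}$ is joined in $G-c$ to an action of $X\setminus\{c\}$: to a shared action in the first case, and to an end of the path in the second. So $X\cup Y$ contains no separated pair, and $Y\subseteq X$ by maximality.

Thus distinct blocks share at most one action, and every path between two actions of $X$ stays in $X$. Such a path exists because $G$ is connected. A margin is not a separated pair, so it extends to a block, and to only one.

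\emph{Part (b).} Delete from $G$ the edges that are margins of $X$. Each resulting component contains an action of $X$, because $G$ is connected. It contains only one, because every path between two actions of $X$ consists of deleted edges. Let $\pi_X(v)$ be the action of $X$ in the component of $v$. This map has the stated properties, and every path in $G$ from $v$ to an action of $X$ first meets $X$ at $\pi_X(v)$.

\emph{Part (c).} By Assumption~\ref{ass:ties}(iii), $v\in A_Q$. Put $x=\pi_X(v)$, and suppose that $V_y(q)>V_x(q)$ for some $y\in X$. Then also $V_v(q)>V_x(q)$. The convex sets
\[
\{q'\in Q:V_v(q')>V_x(q')\}\qquad\text{and}\qquad\{q'\in Q:V_y(q')>V_x(q')\}
\]
meet, since both contain the beliefs of $Q$ near $q$. Their union is therefore connected. It contains $p_v$ and $p_y$, and $x$ is nowhere optimal in it. Lemma~\ref{lem:paths}(a) gives a path from $v$ to $y$ that avoids $x$, although every such path first meets $X$ at $x$, a contradiction.
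\end{proof}

\subsection*{Three-way ties and scales}

The next lemma is the step that replaces the nerve theorem.

\begin{lemma}\label{lem:slide}
Let $\{a,c\}$ and $\{b,c\}$ be distinct margins, and suppose that $c$ does not separate $a$ and $b$. Then there are distinct actions $a=x_0,\dots,x_m=b$, all different from $c$, such that for each $i\geq1$ the actions $x_{i-1}$, $x_i$ and $c$ are optimal at a common belief in $Q$.
\end{lemma}

\begin{proof}
For $x\in A_Q\setminus\{c\}$, define
\[
f_x(q)=\frac{V_x(q)-V_c(q)}{V_c(p_c)-V_x(p_c)},\qquad\text{and let}\qquad f^*=\max_xf_x.
\]
Each $f_x$ is affine, has the sign of $V_x-V_c$, and equals $-1$ at $p_c$. Suppose that $q\in Q$ has $t=f^*(q)\geq0$, and slide $q$ to the belief $r=(q+t\,p_c)/(1+t)\in Q$. Then
\[
f_x(r)=\frac{f_x(q)-t}{1+t}\leq0\qquad\text{for every }x,
\]
with equality for each $x$ that leads the family $(f_x)$ at $q$. So $c$ and all the actions that lead at $q$ are optimal at $r$.

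By Lemma~\ref{lem:chain}, it remains to find a connected subset of $Q$ on which $f^*\geq0$ and in which each of $a$ and $b$ leads somewhere. By hypothesis, there is a connected set $D\subseteq Q$ in which each of $a$ and $b$ is optimal somewhere and $c$ is optimal nowhere, so that $f^*>0$ on $D$. The convex sets $\{q\in Q:f_a(q)\geq0\}$ and $\{q\in Q:f_b(q)\geq0\}$ both meet $D$. The union of the three sets is therefore connected, and $f^*\geq0$ on it. It contains a belief at which $a$ and $c$ are both optimal. There $f_a=0=f^*$, so $a$ leads. The same holds for $b$.
\end{proof}

\begin{lemma}\label{lem:scales}
Let $S$ be aligned.
\begin{enumerate}[label=(\alph*)]
\item Each margin $\{a,b\}$ has a unique scale $\lambda_{ab}=\lambda_{ba}>0$ with $S_a-S_b=\lambda_{ab}(V_a-V_b)$ on $L$.
\item If $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ are margins, their scales are equal.
\end{enumerate}
\end{lemma}

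\begin{proof}
\emph{Part (a).} Put $g=V_a-V_b$ and $e=S_a-S_b$, and choose $q_0\in Q$ with $\BR_V(q_0)=\{a,b\}$. The points of $L$ near $q_0$ lie in $Q$ and have no optimal actions besides $a$ and $b$. At these points, alignment gives $e>0$ where $g>0$ and $e<0$ where $g<0$. Since $g(q_0)=0<g(p_a)$, both signs occur arbitrarily near $q_0$, so $e(q_0)=0$.

Take $q_0$ as the origin of $L$. Then $g$ and $e$ are linear, so $e>0$ on the whole half-space $g>0$. If $g(z)=0$, it follows that $e(p_a+sz)>0$ for every real $s$, which forces $e(z)=0$. Hence $e$ is a multiple of $g$, and the multiple is $e(p_a)/g(p_a)>0$.

\emph{Part (b).} Name the actions so that $\lambda_{ab}\geq\lambda_{bc}\geq\lambda_{ac}$. By part (a), the identity $(S_a-S_b)+(S_b-S_c)=S_a-S_c$ rearranges to
\[
(\lambda_{ab}-\lambda_{bc})(V_a-V_b)+(\lambda_{bc}-\lambda_{ac})(V_a-V_c)=0.
\]
Both coefficients are nonnegative and both payoff differences are positive at $p_a$, so both coefficients are zero.
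\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Part (a): necessity.} Let $S$ be aligned. Then $\BR_S(q)\subseteq A_Q$ on $\cl Q$ by Assumption~\ref{ass:ties}(iii). Let $\{a,c\}$ and $\{b,c\}$ be distinct margins of a block $X$. Since $a,b\in X$, the action $c$ does not separate them, and Lemma~\ref{lem:slide} gives a chain $a=x_0,\dots,x_m=b$. By Assumption~\ref{ass:ties}(ii), the three pairs in $\{x_{i-1},x_i,c\}$ are margins, so Lemma~\ref{lem:scales}(b) gives $\lambda_{x_{i-1}c}=\lambda_{x_ic}$ for each $i$. Hence $\lambda_{ac}=\lambda_{bc}$. The margins of $X$ form a connected graph on $X$ by Lemma~\ref{lem:gates}(a), so they all have one scale $\lambda_X$. Adding along a path within $X$ gives \eqref{eq:rep}. Evaluating \eqref{eq:rep} at $p_a$, with $b\neq a$, shows that $\lambda_X$ is unique.

\emph{Part (a): the formula.} Given any positive scales $\lambda=(\lambda_X)$, define
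\[
S^\lambda(a,\cdot)=\sum_X\lambda_X\,V(\pi_X(a),\cdot)\qquad\text{for }a\in A_Q,
\]
and give every other action a constant payoff below all of these payoffs. If $\{a,b\}$ is a margin of the block $Y$, the terms with $X\neq Y$ cancel in $S^\lambda_a-S^\lambda_b$ by Lemma~\ref{lem:gates}(a) and~(b), leaving $\lambda_Y(V_a-V_b)$. Adding along paths within blocks shows that $S^\lambda$ satisfies the two conditions in part (a) of the theorem.

Now let $S$ be any objective that satisfies those conditions with the scales $\lambda$. The function $S_a-S^\lambda_a$ on $\cl Q$ is the same for the two actions of every margin. Since $G$ is connected, it is the same function $\beta\cdot q$ for all $a\in A_Q$. This proves \eqref{eq:formula}.

\emph{Part (a): sufficiency.} For such an $S$ and any $q\in\cl Q$, \eqref{eq:formula} gives
\[
S_a(q)\leq\beta\cdot q+\sum_X\lambda_XV^*_X(q)\qquad\text{for all }a\in A_Q,
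\]
with equality exactly on the set
\[
B(q)=\bigl\{a\in A_Q:V_{\pi_X(a)}(q)=V^*_X(q)\text{ for every block }X\bigr\}.
\]
By Lemma~\ref{lem:gates}(c), $B(q)$ is nonempty. Since $\BR_S(q)\subseteq A_Q$, it follows that
\begin{equation}\label{eq:max}
\BR_S(q)=B(q)\qquad\text{and}\qquad S^*(q)=\beta\cdot q+\sum_X\lambda_XV^*_X(q).
\end{equation}
The set $B(q)$ does not depend on $S$, and $V$ itself satisfies the two conditions with every scale equal to one. Hence $\BR_S(q)=B(q)=\BR_V(q)$, and $S$ is aligned. In particular $S^\lambda$ is aligned, so all positive scales occur.

\emph{Part (b).} Substitute \eqref{eq:max} into the definition of $I_S(E,q)$. The term in $\beta$ cancels because $\sum_sP(s)q_s=q$, and what remains is $\sum_X\lambda_X\phi_X(E,q)$. Taking $S=V$ gives the formula for $I_V$. Each $V^*_X$ is convex, so $\phi_X(E,q)\geq0$.

\emph{Part (c).} If $A_Q$ is a single action $a$, all three statements hold, the last with $\lambda=1$ and $\beta=S(a,\cdot)-V(a,\cdot)$. Otherwise every action of $A_Q$ lies on a margin, and hence in a block. So $K\leq1$ if and only if $A_Q$ is itself a block, that is, if and only if no action separates the range. In that case the only gate map is the identity, and \eqref{eq:formula} says that every aligned objective is exact. If $K\geq2$, choose scales $\lambda$ that are not all equal. Then $S^\lambda$ is aligned. It is not exact, because an exact objective satisfies \eqref{eq:rep} with a common scale and the scales are unique.
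\end{proof}

\end{document}
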